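# A Short Proof of Convergence for Distributed Meta-Learning with Networked Agents

Claude

*Autonomous unpublished manuscript*

**Abstract**—Kayaalp, Vlaski, and Sayed showed that their decentralized meta-learning algorithm, Dif-MAML, with step size $\mu$ brings the network centroid to an $O(\mu)$-mean-square-stationary point of an adjusted meta-objective within $O(1/\mu^2)$ iterations. The result assumes Lipschitz gradients and Hessians, bounded expected gradients, bounded noise and task variability, an objective bounded from below, and a primitive doubly-stochastic combination matrix. We give a short, self-contained proof with the same leading constants and explicit remainders. One product inequality controls both smoothness and gradient noise, so that second moments suffice where fourth moments were assumed. One telescoping sum then gives the theorem, without waiting for the agents to agree.

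**Index Terms**—meta-learning, diffusion, non-convex optimization, gradient noise, Efron–Stein inequality

## I. INTRODUCTION AND RELATED WORK

Suppose that $K$ agents are linked by a graph and that agent $k$ draws tasks $t$ from a distribution $\pi_k$. Task $t$ has random data $x$, a loss $Q_k^{(t)}(w;x)$, and a risk $J_k^{(t)}(w)\triangleq\mathbb E_xQ_k^{(t)}(w;x)$, where $w\in\mathbb R^M$. Model-agnostic meta-learning (MAML) [3] judges a launch model $w$ by the risk that remains after a gradient step of size $\alpha>0$:

$$\overline J_k(w)\triangleq\mathbb E_t\,J_k^{(t)}\big(w-\alpha\nabla J_k^{(t)}(w)\big).\tag{1}$$

The agent only sees samples, and uses the search direction

$$\nabla\overline Q_k(w)\triangleq\frac1{|\mathcal S_k|}\sum_{t\in\mathcal S_k}\Big(I-\alpha\nabla^2Q_k^{(t)}(w;\mathcal X_{in}^{(t)})\Big)\nabla Q_k^{(t)}\Big(w-\alpha\nabla Q_k^{(t)}(w;\mathcal X_{in}^{(t)});\mathcal X_o^{(t)}\Big).\tag{2}$$

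Here $\mathcal S_k$ is a batch of i.i.d. tasks. Each task receives its own two independent batches $\mathcal X_{in}^{(t)}$ and $\mathcal X_o^{(t)}$, containing $N$ and $N_o$ i.i.d. samples respectively. The loss on a batch is the average of the losses on its samples.

Kayaalp, Vlaski, and Sayed [1] combined (2) with the diffusion strategy [4] and called the result Dif-MAML. Their main result [1, Theorem 2] bounds the time that the network centroid needs to become nearly stationary. Its proof appears in [2] and is the closest work to ours. That proof extends the assumptions from single samples to batches and bounds the gradient noise through fourth moments. Following [5], it then treats agreement and descent as two successive phases.

The difficulty specific to (2) is that its two factors share the inner batch. Expanding both factors leaves a product of two dependent errors, whose mean square calls for fourth moments. Fallah, Mokhtari, and Ozdaglar analyze MAML in single-agent [6] and federated [7] settings. The bias and variance bounds in [7] need only second moments, but they concern a different estimator, whose Hessian is computed on a third, independent batch. Analyses of decentralized stochastic gradient descent, from [8] to the recent [9], take smoothness and bounded variance as hypotheses. These two works also assume symmetric weights and a common initial model.

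**Contributions.** We prove [1, Theorem 2] in full, including non-symmetric weights and unequal initial models, without using any lemma of [1], [2]. The proof is simpler in two ways.

First, we bound the noise with the same product inequality that gives smoothness. We apply it so that, given the task, the only random factors multiplied together are independent. Fourth moments and their batch estimates then disappear.

Second, we sum the descent inequality from time zero. The initial disagreement contributes a constant to this sum, so no agreement phase is needed.

The tools themselves are known. The product inequality is the usual route to smoothness of MAML objectives [6], [7]. The leave-one-out variance bound is the Efron–Stein inequality [10], [11, Ch. 3]. A splitting of meta-gradient variance into task, inner, and outer parts appears in [12] for reinforcement learning. Unrolling the disagreement under bounded gradients follows [13], and the descent computation is that of [14] in the decentralized form of [8]. To our knowledge, the leave-one-out treatment of the shared batch in (2) is new.

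## II. DIFFUSION-BASED MAML (DIF-MAML)

The network objective is $\overline J\triangleq\frac1K\sum_k\overline J_k$. Given a combination matrix $A=[a_{\ell k}]$ and a step size $\mu>0$, the algorithm of [1] repeats

$$\phi_{k,i}=w_{k,i-1}-\mu\nabla\overline Q_k(w_{k,i-1}),\tag{3a}$$

$$w_{k,i}=\sum_{\ell=1}^Ka_{\ell k}\,\phi_{\ell,i}.\tag{3b}$$

The tasks and data of each iteration are drawn independently of the past. The initial models $w_{k,0}$ are arbitrary fixed vectors, and $w_0$ denotes their average.

## III. PERFORMANCE RESULTS

This section states the results, and the appendices contain the complete proofs. We use the Euclidean norm for vectors and the spectral norm for matrices. For a random vector or matrix $Z$, we write $\|Z\|_{\rm rms}\triangleq(\mathbb E\|Z\|^2)^{1/2}$.

### A. Assumptions

The losses are twice differentiable in $w$, and all risks are finite. The conditions below hold for all agents $k$, tasks $t$, and points $w,w'$.

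**Assumption 1 (Lipschitz gradients).** The map $\nabla Q_k^{(t)}(\cdot\,;x)$ is $L_k^{(t)}(x)$-Lipschitz, where $\mathbb E_x\big[L_k^{(t)}(x)^2\big]\le L^2$.

**Assumption 2 (Lipschitz Hessians).** $\mathbb E_x\|\nabla^2Q_k^{(t)}(w;x)-\nabla^2Q_k^{(t)}(w';x)\|\le\rho\|w-w'\|$.

**Assumption 3 (Bounded gradients).** $\mathbb E_x\|\nabla Q_k^{(t)}(w;x)\|\le B$.

**Assumption 4 (Bounded noise variance).**

$$\mathbb E_x\|\nabla Q_k^{(t)}(w;x)-\nabla J_k^{(t)}(w)\|^2\le\sigma_G^2,\qquad\mathbb E_x\|\nabla^2Q_k^{(t)}(w;x)-\nabla^2J_k^{(t)}(w)\|^2\le\sigma_H^2.$$

**Assumption 5 (Bounded task variance).** With $J_k\triangleq\mathbb E_tJ_k^{(t)}$,

$$\mathbb E_t\|\nabla J_k^{(t)}(w)-\nabla J_k(w)\|^2\le\gamma_G^2,\qquad\mathbb E_t\|\nabla^2J_k^{(t)}(w)-\nabla^2J_k(w)\|^2\le\gamma_H^2.$$

**Assumption 6 (Combination matrix).** The matrix $A$ is non-negative and primitive, and $A\mathbb 1=A^{\mathsf T}\mathbb 1=\mathbb 1$.

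These are the assumptions of [1], except that there Assumptions 4 and 5 bound the fourth moments by $\sigma_G^4,\sigma_H^4,\gamma_G^4,\gamma_H^4$. Those bounds imply ours by Jensen's inequality. Throughout, we set

$$\kappa\triangleq1+\alpha L,\qquad S\triangleq\min_k|\mathcal S_k|.$$

### B. Adjusted MAML Objective

Following [1], we work with the risk after a *stochastic* gradient step:

$$\widehat J_k(w)\triangleq\mathbb E\,J_k^{(t)}\big(w-\alpha\nabla Q_k^{(t)}(w;\mathcal X_{in}^{(t)})\big),\qquad\widehat J\triangleq\frac1K\sum_{k=1}^K\widehat J_k.\tag{4}$$

Fix $k$ and $w$. Draw one task $t$ with its two batches, and call the inner samples $x_1,\dots,x_N$. Table I defines the adapted model $u$, its Jacobian $D$, and their averages.

**TABLE I.** The adapted model and its Jacobian.

| Averaged over | Model | Jacobian |
|---|---|---|
| nothing | $u=w-\alpha\nabla Q_k^{(t)}(w;\mathcal X_{in}^{(t)})$ | $D=I-\alpha\nabla^2Q_k^{(t)}(w;\mathcal X_{in}^{(t)})$ |
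| the sample $x_n$ | $u_{-n}=\mathbb E_{x_n}u$ | $D_{-n}=\mathbb E_{x_n}D$ |
| the inner batch | $u_t=w-\alpha\nabla J_k^{(t)}(w)$ | $D_t=I-\alpha\nabla^2J_k^{(t)}(w)$ |
| batch and task | $\bar u=w-\alpha\nabla J_k(w)$ | $\bar D=I-\alpha\nabla^2J_k(w)$ |

Let $\Lambda\triangleq1+\frac\alpha N\sum_nL_k^{(t)}(x_n)$. Assumption 1 and Minkowski's inequality give

$$w\mapsto u\ \text{ is }\Lambda\text{-Lipschitz},\qquad\|D\|\le\Lambda,\qquad\mathbb E[\Lambda^2\mid t]\le\kappa^2.\tag{5}$$

Dominated convergence allows us to differentiate under all expectations. Indeed, within unit distance of $w$, the loss and its gradient have the integrable Lipschitz constants $\|\nabla Q_k^{(t)}(w;x)\|+L_k^{(t)}(x)$ and $L_k^{(t)}(x)$. It follows that

$$f_t\triangleq\nabla J_k^{(t)}$$

is bounded by $B$ and is $L$-Lipschitz. The integrands of (1) and (4) then have Lipschitz constants $B\kappa$ and $B\Lambda$.

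For any matrices $D,D'$ and vectors $u,u'$, adding and subtracting $D'f_t(u)$ yields the *product inequality*

$$\boxed{\ \|Df_t(u)-D'f_t(u')\|\le B\,\|D-D'\|+L\,\|D'\|\,\|u-u'\|.\ }\tag{6}$$

Finally, we name one summand of (2) and its successive conditional means:

$$z\triangleq D\,\nabla Q_k^{(t)}(u;\mathcal X_o^{(t)}),\qquad y\triangleq\mathbb E[z\mid t,\mathcal X_{in}^{(t)}]=Df_t(u),\qquad m\triangleq\mathbb E[y\mid t].\tag{7}$$

By the chain rule, $y$ is the gradient of $w\mapsto J_k^{(t)}(u)$. Hence

$$\mathbb E\,\nabla\overline Q_k(w)=\mathbb Ez=\mathbb Ey=\mathbb Em=\nabla\widehat J_k(w).\tag{8}$$

We first compare the two objectives.

**Lemma 1 (Gradient perturbation).** *Under Assumptions 1, 3, and 4, for all $k$, $w$, and $t$,*

$$\|m-D_tf_t(u_t)\|\le\beta\triangleq\frac{\kappa\alpha L\sigma_G}{\sqrt N}.\tag{9}$$

*Consequently, $\|\nabla\widehat J_k(w)-\nabla\overline J_k(w)\|\le\beta$.*

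*Proof.* See Appendix A.

The corresponding bound in [1] has the additional term $\alpha B\sigma_H/\sqrt N$. The next lemma has the same constants as [1].

**Lemma 2 (Bounded and Lipschitz gradient).** *Under Assumptions 1–3, each $\nabla\widehat J_k$ is bounded in norm by $\widehat B\triangleq\kappa B$ and is Lipschitz with constant $\widehat L\triangleq\kappa^2L+\alpha\rho B$.*

*Proof.* See Appendix A.

Call $C\ge0$ a *noise bound* if

$$\mathbb E\|\nabla\overline Q_k(w)-\nabla\widehat J_k(w)\|^2\le C^2\quad\text{for all }k\text{ and }w.\tag{10}$$

**Lemma 3 (Gradient noise from second moments).** *Under Assumptions 1 and 3–5, the constant $C_0\ge0$ defined by*

$$C_0^2\triangleq\frac1S\left[\frac{\kappa^2\sigma_G^2}{N_o}+\frac{\alpha^2(B\sigma_H+\kappa L\sigma_G)^2}{N}+\big(\kappa^2\gamma_G+\alpha B\gamma_H+\beta\big)^2\right]\tag{11}$$

*is a noise bound.*

*Proof.* See Appendix B.

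The three terms come from the outer batch, the inner batch, and the task. As $\alpha\to0$,

$$C_0^2=\frac1S\Big(\gamma_G^2+\frac{\sigma_G^2}{N_o}\Big)+O(\alpha).\tag{12}$$

The constant in [1, Lemma 4] has $3\gamma_G^2(20\gamma_G^2+4\gamma_G+9)$ in place of $\gamma_G^2$. Section IV-A shows that the leading term of (12) cannot be lowered.

### C. Convergence of Dif-MAML

Define the centroid and the disagreement $d_i\ge0$ by

$$w_{c,i}\triangleq\frac1K\sum_{k=1}^Kw_{k,i},\qquad d_i^2\triangleq\frac1K\sum_{k=1}^K\mathbb E\|w_{k,i}-w_{c,i}\|^2.$$

The graph enters through

$$P\triangleq\tfrac1K\mathbb 1\mathbb 1^{\mathsf T},\qquad R\triangleq A^{\mathsf T}-P,\qquad\tau\triangleq\sum_{n\ge1}\|R^n\|.$$

By the Perron–Frobenius theorem [15, Sec. 8.5], a primitive stochastic matrix has $1$ as a simple eigenvalue and all other eigenvalues in the open unit disc. Under Assumption 6, the spectral radius $\lambda_2$ of $R$ is therefore less than one, and $\tau<\infty$.

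**Theorem 1 (Disagreement at all times).** *Under Assumptions 1–6, for every noise bound $C$ and every $i\ge0$,*

$$d_i\le\|R^i\|\,d_0+\mu\tau\sqrt{\widehat B^2+C^2}.\tag{13}$$

*Proof.* See Appendix C.

For symmetric $A$ we have $\tau=\lambda_2/(1-\lambda_2)$, and squaring (13) recovers [1, Theorem 1] once $\lambda_2^i\le\mu^2$. Section IV-B explains why we use $\tau$ for general $A$. We can now state the main result.

**Theorem 2 (Stationarity for the adjusted objective).** *Let Assumptions 1–6 hold with $\widehat L>0$, and suppose that $\widehat J(w)\ge\widehat J^o$ for all $w$. Let $C>0$ be any noise bound, for instance any positive $C\ge C_0$. For every $0<\mu\le1/\widehat L$, there is a time $i^\star$ such that*

$$\mathbb E\|\nabla\widehat J(w_{c,i^\star})\|^2\le2\mu\widehat LC^2+2\mu^2\widehat L^2\tau^2(\widehat B^2+C^2)\tag{14}$$

*and*

$$i^\star\le\frac{2\big(\widehat J(w_0)-\widehat J^o\big)}{\widehat LC^2}\cdot\frac1{\mu^2}+\frac{2\widehat L(1+\tau^2)d_0^2}{C^2}\cdot\frac1\mu.\tag{15}$$

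*Proof.* See Appendix D.

These are relations (24) and (25) of [1], with the $O(\mu^2)$ and $O(1/\mu)$ terms made explicit. They are stated there for one particular noise bound, and hold here for all of them. Positivity of $\widehat L$ and $C$ is implicit in [1], which also divides by these constants. The condition on $\mu$ loses nothing: if $\mu>1/\widehat L$, then $\|\nabla\widehat J(w_0)\|^2\le\widehat B^2\le\mu^2\widehat L^2\widehat B^2$, so the statement of [1] holds with $i^\star=0$.

Lemma 1 transfers the conclusion to the original objective.

**Corollary 1 (Stationarity for the MAML objective).** *Under the conditions of Theorem 2, and at the same time $i^\star$,*

$$\mathbb E\|\nabla\overline J(w_{c,i^\star})\|^2\le4\mu\widehat LC^2+4\mu^2\widehat L^2\tau^2(\widehat B^2+C^2)+2\beta^2.\tag{16}$$

*Proof.* See Appendix D.

Unlike its counterpart in [1, Corollary 1], the residual $2\beta^2$ does not involve the Hessian noise.

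## IV. EXAMPLES

Two scalar examples illustrate the constants. Neither is used in the proofs.

### A. Gradient Noise

Let $t$ and $x$ be independent uniform signs, let $Q_k^{(t)}(w;x)=(\gamma_Gt+\sigma_Gx)\,w$, and let $|\mathcal S_k|=S$. Assumptions 1–5 hold, even with fourth moments. All Hessians vanish, so for every $\alpha$ the variance of (2) is exactly $(\gamma_G^2+\sigma_G^2/N_o)/S$. Hence no generally valid variance bound of the form $F(\gamma_G,\sigma_G,N_o,S)+O(\alpha)$, such as that of [1], has a smaller leading term than (12).

### B. Non-Symmetric Weights

Take $K=3$, $p=(1,-1,0)^{\mathsf T}$, $q=(1,1,-2)^{\mathsf T}$, and $A^{\mathsf T}=P+\frac1{12}qp^{\mathsf T}$. This matrix is positive and doubly stochastic. Since $R^2=0$, we have $\lambda_2=0$.

Give agent $k$ the deterministic loss $p_kw$, and start all agents at zero. For every $i\ge1$, the vector of deviations from the centroid is $-\mu Rp=-\mu q/6$, so $d_i^2=\mu^2/18$. Thus $\lambda_2/(1-\lambda_2)$, the factor used in [1, Theorem 1], cannot replace $\tau$ for all non-symmetric matrices. In Theorem 2 this distinction affects only the remainder terms.

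## V. CONCLUSION AND FUTURE WORK

We derived the stationarity theorem for Dif-MAML from a product inequality, a variance decomposition, an unrolled linear recursion, and a telescoping sum. The argument keeps the leading constants of [1] and needs only second moments. It still relies on bounded gradients and on a single adaptation step. A natural question is whether the leave-one-out argument extends to several adaptation steps that reuse one batch.

## APPENDIX A: PROOFS OF LEMMAS 1 AND 2

*Lemma 1.* Since $\mathbb E[D\mid t]=D_t$,

$$m-D_tf_t(u_t)=\mathbb E\big[D\,(f_t(u)-f_t(u_t))\mid t\big].$$

Given $t$, the vector $u-u_t$ is $-\alpha$ times an average of $N$ independent centered vectors, so $\mathbb E[\|u-u_t\|^2\mid t]\le\alpha^2\sigma_G^2/N$. Since $f_t$ is $L$-Lipschitz, the Cauchy–Schwarz inequality and (5) give (9). Averaging over $t$ gives the second claim, by (8) and $\nabla\overline J_k(w)=\mathbb E\,D_tf_t(u_t)$. ∎

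*Lemma 2.* By (8) and (5), $\|\nabla\widehat J_k(w)\|\le B\,\mathbb E\Lambda\le\kappa B$. Let $u'$ and $D'$ be computed at $w'$ from the same task and batch. By (6), (5), and Assumption 2,

$$\|\nabla\widehat J_k(w)-\nabla\widehat J_k(w')\|\le B\,\mathbb E\|D-D'\|+L\,\mathbb E[\Lambda^2]\,\|w-w'\|\le(\alpha\rho B+\kappa^2L)\|w-w'\|.\qquad∎$$

## APPENDIX B: PROOF OF LEMMA 3

The vector (2) averages at least $S$ independent copies of $z$. By (7), the differences $z-y$, $y-m$, and $m-\mathbb Em$ are orthogonal in mean square, so

$$\mathbb E\|z-\mathbb Ez\|^2=\mathbb E\|z-y\|^2+\mathbb E\|y-m\|^2+\mathbb E\|m-\mathbb Em\|^2.$$

It suffices to bound these terms by the three terms in the brackets of (11).

*Outer batch.* Given $t$ and the inner batch, $z-y$ is $D$ times an average of $N_o$ independent centered vectors, each of mean square at most $\sigma_G^2$. By (5), $\mathbb E\|z-y\|^2\le\kappa^2\sigma_G^2/N_o$.

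*Inner batch.* Condition on $t$ throughout this step, and put $y_{-n}\triangleq D_{-n}f_t(u_{-n})$. The differences $D-D_{-n}$ and $u-u_{-n}$ equal $-\alpha/N$ times the centered Hessian and the centered gradient of the single sample $x_n$. The matrix $D_{-n}$ is independent of that sample, and $\|D_{-n}\|_{\rm rms}\le\kappa$ by (5) and Jensen's inequality. Therefore (6) gives

$$\|y-y_{-n}\|_{\rm rms}\le B\|D-D_{-n}\|_{\rm rms}+L\|D_{-n}\|_{\rm rms}\|u-u_{-n}\|_{\rm rms}\le\frac\alpha N(B\sigma_H+\kappa L\sigma_G).$$

We now apply the Efron–Stein argument. The operators $\Pi_n\triangleq\mathbb E[\,\cdot\mid x_1,\dots,x_n]-\mathbb E[\,\cdot\mid x_1,\dots,x_{n-1}]$ are mutually orthogonal projections on square-integrable random vectors, and $y-m=\sum_n\Pi_ny$. Moreover, $\Pi_ny_{-n}=0$, because the samples are independent and $y_{-n}$ does not involve $x_n$. Hence

$$\|y-m\|_{\rm rms}^2=\sum_{n=1}^N\|\Pi_n(y-y_{-n})\|_{\rm rms}^2\le\sum_{n=1}^N\|y-y_{-n}\|_{\rm rms}^2\le\frac{\alpha^2(B\sigma_H+\kappa L\sigma_G)^2}{N}.$$

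*Task.* The variance of $m$ is at most its mean-square distance from the deterministic vector $\bar D\nabla J_k(\bar u)$. Write

$$m-\bar D\nabla J_k(\bar u)=\big[m-D_tf_t(u_t)\big]+\big[D_tf_t(u_t)-\bar Df_t(\bar u)\big]+\bar D\big[f_t(\bar u)-\nabla J_k(\bar u)\big].$$

We have $\|\bar D\|\le\kappa$. By (9), (6), and Assumption 5, the three terms have root mean square at most $\beta$, $\alpha B\gamma_H+\kappa\alpha L\gamma_G$, and $\kappa\gamma_G$, respectively. These add up to $\beta+\alpha B\gamma_H+\kappa^2\gamma_G$. ∎

## APPENDIX C: PROOF OF THEOREM 1

Let $W_i$ and $G_i$ be the $K\times M$ matrices whose $k$-th rows are $w_{k,i}^{\mathsf T}$ and $\nabla\overline Q_k(w_{k,i})^{\mathsf T}$. Then (3) reads $W_{i+1}=A^{\mathsf T}(W_i-\mu G_i)$. Double stochasticity gives $(I-P)A^{\mathsf T}=R=R(I-P)$, so by induction

$$(I-P)W_i=R^i(I-P)W_0-\mu\sum_{n=1}^iR^nG_{i-n}.$$

Apply the triangle inequality for the norm $(\frac1K\mathbb E\|\cdot\|_F^2)^{1/2}$. The left side has norm $d_i$. Multiplication by $R^n$ increases this norm by a factor of at most $\|R^n\|$. Each $G_j$ has norm at most $(\widehat B^2+C^2)^{1/2}$, by (8), (10), and Lemma 2 applied conditionally on $W_j$. This proves (13). ∎

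## APPENDIX D: PROOFS OF THEOREM 2 AND COROLLARY 1

*Theorem 2.* Put

$$g_i\triangleq\frac1K\sum_k\nabla\overline Q_k(w_{k,i}),\qquad h_i\triangleq\frac1K\sum_k\nabla\widehat J_k(w_{k,i}),\qquad v_i\triangleq\nabla\widehat J(w_{c,i}).$$

Averaging (3) over the agents gives $w_{c,i+1}=w_{c,i}-\mu g_i$. By (8), (10), Lemma 2, and convexity of the squared norm,

$$\mathbb E[g_i\mid W_i]=h_i,\qquad\mathbb E\|g_i-h_i\|^2\le C^2,\qquad\mathbb E\|h_i-v_i\|^2\le\widehat L^2d_i^2.$$

All expectations below are finite, since the iterates are square integrable and $\widehat J$ is Lipschitz. Because $\nabla\widehat J$ is $\widehat L$-Lipschitz,

$$\mathbb E\widehat J(w_{c,i+1})\le\mathbb E\widehat J(w_{c,i})-\mu\,\mathbb E\,v_i^{\mathsf T}h_i+\frac{\mu^2\widehat L}2\big(\mathbb E\|h_i\|^2+C^2\big).$$

Substitute $2v_i^{\mathsf T}h_i=\|v_i\|^2+\|h_i\|^2-\|h_i-v_i\|^2$. The resulting coefficient of $\mathbb E\|h_i\|^2$ is $-\frac\mu2(1-\mu\widehat L)\le0$, and so

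$$\mathbb E\|v_i\|^2\le\frac2\mu\Big(\mathbb E\widehat J(w_{c,i})-\mathbb E\widehat J(w_{c,i+1})\Big)+\mu\widehat LC^2+\widehat L^2d_i^2.\tag{17}$$

Theorem 1 gives $d_i^2\le2\|R^i\|^2d_0^2+2\mu^2\tau^2(\widehat B^2+C^2)$, and $\sum_{i\ge0}\|R^i\|^2\le1+\tau^2$. Averaging (17) over $0\le i<T$ therefore yields

$$\frac1T\sum_{i=0}^{T-1}\mathbb E\|v_i\|^2\le\frac\Gamma T+\mu\widehat LC^2+2\mu^2\widehat L^2\tau^2(\widehat B^2+C^2),$$

where

$$\Gamma\triangleq\frac2\mu\big(\widehat J(w_0)-\widehat J^o\big)+2\widehat L^2(1+\tau^2)d_0^2.$$

Choose $T=\lfloor\Gamma/(\mu\widehat LC^2)\rfloor+1$, and let $i^\star$ minimize $\mathbb E\|v_i\|^2$ over $0\le i<T$. Then $\Gamma/T\le\mu\widehat LC^2$, which gives (14). Also $i^\star\le\Gamma/(\mu\widehat LC^2)$, which is (15). ∎

*Corollary 1.* By Lemma 1, $\|\nabla\overline J(w)\|^2\le2\|\nabla\widehat J(w)\|^2+2\beta^2$ for every $w$. Set $w=w_{c,i^\star}$, take expectations, and apply (14). ∎
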